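# Accelerating the Pyramidal Width Rate Without Knowing the Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a polytope of pyramidal width $\omega$, Frank-Wolfe with away steps minimizes an $L$-smooth, $\mu$-strongly convex function with $O(K\log\frac1\varepsilon)$ gradients, where $K=L\,\mathrm{diam}^2/(\mu\omega^2)$. Being affine invariant, it achieves this for the best inner product without being told which one that is. We show that on every polytope, an affine invariant method with no knowledge of the inner product needs only $\tilde O(\sqrt K\log\frac1\varepsilon)$ gradients. For arbitrary norms, we obtain $\tilde O(K^{2/3}\log\frac1\varepsilon)$. The proof rests on a geometric fact: the pyramidal widths of a polytope in all norms are the inradii of one convex body, whose Gaussian width is $O(\sqrt{\log d})$ times the diameter of the polytope. In contrast, the affine invariant rate of Frank-Wolfe for an interior optimum cannot be accelerated, even on quadratics.

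&nbsp;

Lacoste-Julien and Jaggi [LJJ13] proved two linear rates for Frank-Wolfe algorithms. If the optimum is at distance $\delta$ from the boundary, the classical algorithm has condition number $L\,\mathrm{diam}^2/(\mu\delta^2)$. On a polytope, the away-step algorithm has condition number $L\,\mathrm{diam}^2/(\mu\omega^2)$, wherever the optimum lies. In both results, the norm appears only in the analysis.

Nesterov's method takes the square root of a condition number, but it has to be given the inner product. We ask whether either of the two rates above can be accelerated by a method that knows the domain completely but is not given the norm. The answer is yes for the second rate and no for the first.

**Contributions.** We attach to each polytope a *pyramidal body* and bound its Gaussian width, sharply up to a constant (Theorem 2). From this we derive our main result, an affine invariant method whose gradient complexity is the square root of the away-step bound, up to a logarithm (Theorem 4). We then determine the best possible rate on quadratics in terms of the interior constant of [LJJ13] (Theorem 5). It improves on Frank-Wolfe only by a constant factor, so the acceleration is specific to the pyramidal width.

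Our results concern the number of gradient evaluations. The method is not projection-free, and we make no claim about its running time. We do not know whether the exponents $1/2$ and $2/3$ are optimal.

**Related Work.** The away-step analysis was extended in [LJJ15]. Peña and Rodríguez [PR19] identified the pyramidal width with the facial distance, which makes sense in any norm. Deza, Martínez-Rubio, Peña and Wirth [DMPW26] used nested faces to prove the sharp Euclidean bound $\omega^2\le2\,\mathrm{diam}^2/d$. In our terms, they bound the largest ball in the pyramidal body, whereas we need to control the whole body.

The accelerated conditional gradient methods of [LZ16, DCP20] work in a given Euclidean norm. The accelerated method of [dAGJ18] is affine invariant, but its bound contains a regularity constant of the domain, of order $d$ for a cube. Cutting-plane methods need order $d$ gradients per digit, and $d$ can be of order $K$. We know of no earlier bound that is sublinear in $K$ on all polytopes when the norm is not given.

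Our algorithm builds on the accelerated level method [Lan15] and on the small movement of Steiner points of nested sets [BKL+20]. These tools were recently brought together to obtain faster rates on $\ell_1$-balls, for a known smoothness norm [MG26, MBGM26, LGD+26]. We add the localization by the pyramidal body and an update of the metric. Our lower bound uses the classical resisting oracle for tridiagonal quadratics [Nem92, Nes04], restricted to a tree of directions.

## 1 Setting

Let $\mathcal D\subset\mathbb R^d$ be a polytope with non-empty interior and vertex set $\mathcal V$. Let $f$ be continuously differentiable, and suppose that for some norm $\|\cdot\|$ and some $0<\mu\le L$,

$$\tfrac\mu2\|y-x\|^2\le B_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|y-x\|^2\qquad(x,y\in\mathcal D).\tag{1}$$

Write $x^*$ for the minimizer over $\mathcal D$ and $f^*=f(x^*)$. A *query* at $x$ returns $f(x)$ and $\nabla f(x)$. The standard Euclidean norm is $|\cdot|$, and $\sigma_Q(u):=\max_{z\in Q}\langle u,z\rangle$.

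**Pyramidal Width.** Let $\mathrm{diam}$ be the $\|\cdot\|$-diameter of $\mathcal D$, and let

$$\omega:=\min_F\ \mathrm{dist}_{\|\cdot\|}\big(F,\mathrm{conv}(\mathcal V\setminus F)\big),$$

where $F$ ranges over the non-empty proper faces. For an inner product norm, this is the pyramidal width [PR19].

**What the Method Knows.** It is given $\mathcal D$, a point $x_0\in\mathcal D$, and two numbers

$$C\ge L\,\mathrm{diam}^2,\qquad 0<\nu\le\mu\,\omega^2 .$$

We set $K:=C/\nu\ge1$. The two right-hand sides are the bounds used in [LJJ13] for the curvature $C_f$ and the geometric strong convexity constant $\mu_f^{\mathsf A}$. We call a method affine invariant if its iterates commute with invertible affine changes of variables.

## 2 The Pyramidal Body

Call $S\subseteq\mathcal V$ *spanning* if its affine hull is $\mathbb R^d$. Define

$$\tau(u):=\min_{S\text{ spanning}}\Big(\max_{v\in\mathcal V}\langle u,v\rangle-\min_{v\in S}\langle u,v\rangle\Big).$$

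This is the depth to which one must cut $\mathcal D$, from its top in direction $u$, to collect a spanning set of vertices. The *pyramidal body* of $\mathcal D$ is

$$Z:=\{z:\ |\langle u,z\rangle|\le\tau(u)\text{ for all }u\}.$$

It is a symmetric compact convex subset of $\mathcal D-\mathcal D$. It involves no norm and commutes with invertible linear maps.

**Lemma 1.** *For every norm, $\omega$ is the radius of the largest ball centered at $0$ and contained in $Z$.*

**Theorem 2.** *Let $\Delta$ be the Euclidean diameter of $\mathcal D$ and let $\xi\sim N(0,I)$. Then*
$$\mathbb E\,\sigma_Z(\xi)^2\le8\ln(6d)\,\Delta^2 .$$

**Interpretation.** The bound does not involve the number of vertices. For a regular simplex, $Z=\mathcal D-\mathcal D$, and the bound is asymptotically tight up to a factor of $2$. For the unit cube, the same expectation for $\mathcal D-\mathcal D$ is of order $d\Delta^2$, but $Z$ is only the unit $\ell_1$-ball.

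**Lemma 3.** *Under (1), $d\le8K\ln(6d)$. For an inner product norm, $d\,L/\mu\le2K$.*

## 3 Accelerated Linear Convergence over Polytopes

Choose coordinates in which the minimum-volume ellipsoid containing $\mathcal D-\mathcal D$ is the Euclidean unit ball. For a non-empty compact convex set $Q$ and $\xi\sim N(0,\Sigma)$ with $\Sigma\succ0$, define the *Steiner point* and the *Gaussian width*

$$c_\Sigma(Q):=\mathbb E\,\operatorname*{argmax}_{z\in Q}\langle\xi,z\rangle\in Q,\qquad w_\Sigma(Q):=\mathbb E\,\sigma_Q(\xi)\ge0 .$$

The method has a parameter $s\in\{\sqrt d,\,d\}$. Put

$$\Lambda:=\ln(6dK),\qquad T:=(sK\Lambda^2)^{1/3},\qquad\alpha:=1/T .$$

> **Algorithm 1 (one phase).** Input: $x\in\mathcal D$ and a positive $\Gamma\ge f(x)-f^*$.
>
> Set $R:=\sqrt{2\Gamma/\nu}$, $\ \lambda:=f(x)-\Gamma/2$, $\ Q:=\mathcal D\cap(x+RZ)$, $\ \Sigma:=I$, $\ p:=x$. Repeat the following steps, returning $p$ as soon as $Q$ is empty.
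>
> 1. Let $z:=c_\Sigma(Q)$ and query $y:=(1-\alpha)p+\alpha z$.
> 2. Replace $Q$ by $\{v\in Q: f(y)+\langle\nabla f(y),v-y\rangle\le\lambda\}$.
> 3. Let $z':=c_\Sigma(Q)$ and query $y':=(1-\alpha)p+\alpha z'$. If $f(y')<f(p)$, set $p:=y'$. If $f(p)\le\lambda+\Gamma/4$, return $p$.
> 4. Let $g:=\nabla f(y')-\nabla f(y)$ and $u:=g/\sqrt{sC\langle g,y'-y\rangle}$, with $u:=0$ if $y'=y$. If $u^\top\Sigma^{-1}u>1$, make a *metric update*:
> $$\Sigma:=\Sigma+uu^\top,\qquad Q:=\big\{v\in Q:\ |\langle u,v-x\rangle|\le R\sqrt{2/(ds)}\big\}.$$

The first phase starts from $x_0$, with $\Gamma$ equal to the duality gap $g_0:=\max_{v\in\mathcal D}\langle\nabla f(x_0),x_0-v\rangle$. Each later phase starts from the point last returned, with $\Gamma$ multiplied by $3/4$. The method is deterministic and queries only feasible points. It is affine invariant, because the coordinates are unique up to an isometry and every step commutes with isometries.

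**Theorem 4.** *Assume (1). Take $s=\sqrt d$ if the unknown norm comes from an inner product, and $s=d$ for an arbitrary norm. For $0<\varepsilon<g_0$, the method finds $x\in\mathcal D$ with $f(x)-f^*\le\varepsilon$ within*
$$1+400\,T\,\big\lceil\log_{4/3}(g_0/\varepsilon)\big\rceil$$
*queries. Moreover, with absolute constants,*

- *$T=O\big(\sqrt K\log^{2/3}(2K)\big)$ for inner product norms;*
- *$T=O\big(K^{2/3}\log(2K)\big)$ for arbitrary norms.*

For a quadratic, we may measure in the norm of its unknown Hessian, where $L=\mu=1$. Each digit of accuracy then costs $\tilde O(\mathrm{diam}/\omega)$ queries, compared with the away-step bound $O((\mathrm{diam}/\omega)^2)$.

## 4 No Acceleration for the Interior Constant

Let $f$ be a strictly convex quadratic whose minimizer is interior, at distance $\delta$ from the boundary in the norm of the Hessian. In that norm, the constants of [LJJ13] are exactly $C_f=\mathrm{diam}^2$ and $\mu_f^{\mathsf{FW}}=\delta^2$. In this section, queries and outputs may lie anywhere in $\mathbb R^d$.

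**Theorem 5.** *Let $\kappa>1$, $q:=\frac{\kappa-1}{\kappa+1}$, $0<\eta\le1$ and $k\ge1$. Consider deterministic methods that know $\mathcal D$, query $x_0,\dots,x_{k-1}$, and output $x_k$.*

*(a) There is a polytope, of dimension polynomial in $k,\kappa,1/\eta$, with the following property. For every method started at $x_0=0$, some quadratic with interior minimizer and $C_f/\mu_f^{\mathsf{FW}}\le4\kappa(1+\eta)^2$ satisfies*
$$f(x_k)-f^*\ge q^{2k}\,(f(x_0)-f^*).$$

*(b) On every polytope, one method achieves $f(x_k)-f^*\le4q^{2(k-1)}(f(x_0)-f^*)$ for all quadratics with interior minimizer and $C_f/\mu_f^{\mathsf{FW}}\le4\kappa$.*

With $\rho=\mu_f^{\mathsf{FW}}/C_f$, the best dimension-free factor per query on quadratics is therefore

$$\Big(\frac{1-4\rho}{1+4\rho}\Big)^2=1-16\rho+O(\rho^2).$$

Classical Frank-Wolfe already attains $1-\rho$ [LJJ13, Theorem 3].

**Remark 6.** The quadratics in (a) also satisfy $\mu_f^{\mathsf A}\ge\mu_f^{\mathsf{FW}}$. So Theorem 4 would be false with $\mu_f^{\mathsf A}$ in place of its lower bound $\mu\omega^2$, which does not depend on the location of the optimum.

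## A Geometry of the Pyramidal Body

### A.1 The Inradius

**Lemma′ 1.** *In every norm, the inradius of $Z$ is $\omega$.*

*Proof.* Fix $u\ne0$ and a spanning set $S$. Choose $z$ with $\|z\|=1$ and $\langle u,z\rangle=\|u\|_*$. The origin is interior to $\mathcal D-\mathrm{conv}\,S$. So for some $\theta>0$, the point $\theta z=a-b$ lies on its boundary, with $a\in\mathcal D$ and $b\in\mathrm{conv}\,S$.

Let $n\ne0$ be an outer normal at this point. Then $a$ lies in the proper face $F$ of $\mathcal D$ that maximizes $n$, and $b$ is a convex combination of the points of $S$ that minimize $n$. These points are outside $F$, since $n$ is not constant on $S$. Hence $\theta=\|a-b\|\ge\omega$, and

$$\omega\|u\|_*\le\langle u,a-b\rangle\le\max_{v\in\mathcal V}\langle u,v\rangle-\min_{v\in S}\langle u,v\rangle .$$

Thus $\tau(u)\ge\omega\|u\|_*$, and $Z$ contains the ball of radius $\omega$.

Conversely, take a face $F$ and points $a\in F$, $b\in\mathrm{conv}(\mathcal V\setminus F)$ with $\|a-b\|=\omega$. The affine functions that vanish on $F$ and are at most $-1$ on $\mathcal V\setminus F$ form a non-empty polyhedron without lines. At an extreme point of this polyhedron, the vertices whose constraints are tight form a spanning set. Its linear part $u$ therefore satisfies $\tau(u)\le1\le\langle u,a-b\rangle$. So $t(a-b)\notin Z$ for every $t>1$. ∎

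### A.2 The Gaussian Width

**Theorem′ 2.** $\ \mathbb E\,\sigma_Z(\xi)^2\le8\ln(6d)\,\Delta^2$.

*Proof.* The depth $\tau(\xi)$ itself may be large. We find a deterministic shift $a$ for which $\tau(a+\xi)$ is small, and then remove the shift by convexity.

*Splitting the vertices.* Take a chain of faces $F_0\subset F_1\subset\dots\subset F_d=\mathcal D$ with $\dim F_i=i$. Let $V_0=F_0$, and let $V_i$ be the set of vertices of $F_i$ outside $F_{i-1}$. These sets partition $\mathcal V$. Since $F_{i-1}$ is a facet of $F_i$, after an isometry we may assume that $V_0=\{0\}$ and that, for $i\ge1$,

$$v_i>0,\quad v_{i+1}=\dots=v_d=0\qquad\text{for all }v\in V_i .\tag{2}$$

Let $M_i(u):=\max_{v\in V_i}\langle u,v\rangle$, so that $M_0=0$. By (2), choosing one maximizer from each $V_i$ gives a spanning set. Hence

$$\sigma_Z(u)\le\tau(u)\le\max_iM_i(u)-\min_iM_i(u)\le2\max_{1\le i\le d}|M_i(u)| .\tag{3}$$

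*Choosing the shift.* By (2), $\mathbb E\,M_i(a+\xi)$ depends only on $a_1,\dots,a_i$. As a function of $a_i$, it is continuous and increases with slope at least $\min_{v\in V_i}v_i>0$. We can therefore choose $a_1,\dots,a_d$ in turn so that $\mathbb E\,M_i(a+\xi)=0$ for every $i$.

*Concentration.* Each $M_i$ is $\Delta$-Lipschitz, so Gaussian concentration gives $\mathbb P(|M_i(a+\xi)|>t\Delta)\le2e^{-t^2/2}$. Therefore

$$\mathbb E\max_iM_i(a+\xi)^2\le\Delta^2\int_0^\infty\min\{1,2de^{-r/2}\}\,dr\le2\ln(6d)\,\Delta^2 .$$

By (3), $\mathbb E\,\sigma_Z(a+\xi)^2\le8\ln(6d)\Delta^2$.

*Removing the shift.* The function $\sigma_Z^2$ is convex and even, so

$$\sigma_Z(\xi)^2\le\tfrac12\sigma_Z(a+\xi)^2+\tfrac12\sigma_Z(a-\xi)^2 .$$

The two terms on the right have the same expectation. ∎

**Lemma′ 3.** *We have $d\le8K\ln(6d)$, and $dL/\mu\le2K$ for inner product norms.*

*Proof.* By Alexandrov's theorem, $f$ has a second-order expansion at some interior point. By (1), its matrix $H$ satisfies $\mu\|z\|^2\le z^\top Hz\le L\|z\|^2$. Take coordinates with $H=I$. Then $\Delta^2\le C$, and by Lemma 1, $Z$ contains the Euclidean ball of radius $\sqrt\nu$. Theorem 2 gives $\nu d\le8C\ln(6d)$.

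For an inner product norm, $\omega^2\le2\,\mathrm{diam}^2/d$ by [DMPW26, Theorem 1.1], the case $d=1$ being trivial. So $K\ge dL/(2\mu)$. ∎

## B Accelerated Linear Convergence

### B.1 Movement of the Steiner Point

We use the following form of the estimate in [BKL+20].

**Lemma 7.** *Let $Q'\subseteq Q$ be non-empty compact convex sets, let $u^\top\Sigma^{-1}u\le1$, and let $t\ge0$. Then*
$$|\langle u,c_\Sigma(Q)-c_\Sigma(Q')\rangle|\le t\,\big(w_\Sigma(Q)-w_\Sigma(Q')\big)+4e^{-t^2/4}\,w_\Sigma(Q).$$

*Proof.* By a linear change of variables, assume $\Sigma=I$. Gaussian integration by parts gives $c_I(Q)=\mathbb E\nabla\sigma_Q(\xi)=\mathbb E[\xi\,\sigma_Q(\xi)]$. Put $\gamma=\langle u,\xi\rangle$ and $N(\xi)=\sigma_Q(\xi)+\sigma_Q(-\xi)$. Since $0\le\sigma_Q-\sigma_{Q'}\le N$, the left-hand side is at most

$$t\,\big(w_I(Q)-w_I(Q')\big)+\mathbb E\big[(|\gamma|-t)_+N(\xi)\big].$$

The Gaussian $\gamma$ has variance at most one, so $\mathbb E(|\gamma|-t)_+^2\le e^{-t^2/2}$. If $\ell$ is the Euclidean diameter of $Q$, then $\mathrm{Var}\,N\le\ell^2$ by the Gaussian Poincaré inequality, while $\mathbb EN\ge\ell\sqrt{2/\pi}$. Hence $\mathbb EN^2\le(1+\frac\pi2)(\mathbb EN)^2\le16\,w_I(Q)^2$. The Cauchy-Schwarz inequality finishes the proof. ∎

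### B.2 Convergence Analysis

**Theorem′ 4.** *Each phase ends within $200T$ iterations and returns $p$ with $f(p)-f^*\le\frac34\Gamma$.*

An iteration makes at most two queries, so this gives the query bound in Theorem 4. The estimates of $T$ follow from Lemma 3, which gives $d\le2K$ and $d=O(K\log(2K))$ in the two cases.

*Proof.* We show that every iteration lowers the objective, updates the metric, or lowers the Gaussian width of $Q$, and we count the three kinds separately.

*Consequences of the coordinates.* We have $\Delta=1$. By John's theorem, the Euclidean unit ball lies in $\sqrt d\,(\mathcal D-\mathcal D)$. The same theorem gives $I=\sum_j\beta_jb_jb_j^\top$ with $b_j\in\mathcal D-\mathcal D$, $\beta_j\ge0$ and $\sum_j\beta_j=d$.

In the inner product case, define $H$ by $z^\top Hz=L\|z\|^2$. Then

$$\operatorname{tr}H=\sum_j\beta_jL\|b_j\|^2\le dC .\tag{4}$$

For an arbitrary norm, put $H=dC\,I$. In both cases, $0\le B_f(y',y)\le\frac12(y'-y)^\top H(y'-y)$ on $\mathcal D$.

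This implies the co-coercivity inequality $g^\top H^{-1}g\le\langle g,y'-y\rangle$. Indeed, if $f$ is $C^2$ and $y,y'$ are interior, then $g=A(y'-y)$ for an averaged Hessian $0\preceq A\preceq H$, and $AH^{-1}A\preceq A$. The general case follows by mollification and continuity. So the vector in step 4 always satisfies

$$u^\top H^{-1}u\le\frac1{sC}.\tag{5}$$

*Counting metric updates.* For an arbitrary norm, (5) says that $|u|\le1$, so there are no updates.

In the inner product case, we use a determinant argument as in [APS11]. Let the columns of $U$ be the first $n$ update vectors, and let $\varsigma_j$ be the singular values of $U$. Each update at least doubles $\det\Sigma$. Using $\ln(1+r^2)\le r$ for $r\ge0$, then (4) and (5), we get

$$n\ln2\le\ln\det(I+UU^\top)\le\sum_j\varsigma_j\le\|H^{1/2}\|_F\,\|H^{-1/2}U\|_F\le\sqrt{nd/s}.$$

So $n\le2.1\sqrt d$. This is at most $2.1\,T$, since $d\le2K$ and $\Lambda^2\ge2$.

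*Correctness.* By (1) and the optimality of $x^*$, we have $\|x^*-x\|^2\le2\Gamma/\mu\le R^2\omega^2$. By Lemma 1, the initial set $Q$ contains $x^*$. A metric update never removes $x^*$, because (5) and Lemma 3 give

$$\langle u,x^*-x\rangle^2\le\frac{L\|x^*-x\|^2}{sC}\le\frac{2\Gamma}{sC}\cdot\frac{2K}d=\frac{2R^2}{ds}.$$

If $f^*\le\lambda$, then by convexity step 2 never removes $x^*$ either. So if $Q$ becomes empty, then $f^*>\lambda$ and $f(p)-f^*<\Gamma/2$. If the phase instead returns in step 3, then $f(p)\le f(x)-\Gamma/4$. In both cases, $f(p)-f^*\le\frac34\Gamma$.

*The total decrease of the width.* By Theorem 2, initially $w_\Sigma(Q)\le R\sqrt{8\Lambda}$. Step 2 cannot increase the width.

A metric update replaces $\xi$ by $\xi+\gamma u$, where $\gamma$ is an independent standard Gaussian. The width is translation invariant, and $|\langle u,v-x\rangle|\le R\sqrt{2/(ds)}$ on the new set. So an update raises the width by at most $R\sqrt{2/(ds)}$. All updates together add at most $2.1\sqrt2\,Rd^{-1/4}\le3R$.

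Put $\bar w:=6R\sqrt\Lambda\ge R\sqrt{8\Lambda}+3R$. The width always lies in $[0,\bar w]$, and its decreases in step 2 sum to at most $\bar w$.

*Counting good iterations.* From now on, consider only iterations that do not end the phase. Call one *good* if $B_f(y',y)\le\alpha\Gamma/8$. The linearization of $f$ at $y$ is at most $f(p)$ at $p$, and at most $\lambda$ at $z'$. Since $f(p)-\lambda>\Gamma/4$, a good iteration satisfies

$$f(y')-\lambda\le(1-\alpha)(f(p)-\lambda)+\alpha\Gamma/8\le(1-\alpha/2)(f(p)-\lambda).$$

The quantity $f(p)-\lambda$ starts at $\Gamma/2$, never increases, and stays above $\Gamma/4$. Hence there are at most $2T$ good iterations.

*Counting the remaining iterations.* Consider an iteration that is not good and makes no update. Then $u^\top\Sigma^{-1}u\le1$ and $\langle g,y'-y\rangle\ge B_f(y',y)>\alpha\Gamma/8$. As $y'-y=\alpha(z'-z)$,

$$\langle u,z'-z\rangle=\frac1\alpha\sqrt{\frac{\langle g,y'-y\rangle}{sC}}>\frac R4\sqrt{\frac T{sK}}=:m .$$

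We have $8\bar w/m=192\sqrt{\Lambda sK/T}\le6^3e^\Lambda\le e^{4\Lambda}$. So for $t=4\sqrt\Lambda$, the last term in Lemma 7 is at most $m/2$. Step 2 has therefore lowered the width by at least $m/(8\sqrt\Lambda)$. The number of such iterations is at most

$$\frac{8\sqrt\Lambda\,\bar w}m=192\sqrt{\frac{sK\Lambda^2}T}=192\,T .$$

Including the last iteration, the total is at most $2.1T+2T+192T+1\le200T$. ∎

## C The Interior Constant

We construct many Euclidean norms that are pairwise within a factor of about $\sqrt\kappa$, although each has condition number up to $\kappa^2$. A single domain then fits all of them, and the method cannot tell which one defines the objective.

### C.1 A Family of Comparable Norms

Let $\psi(a,b):=\frac\kappa4(a-b)^2+\frac1{4\kappa}(a+b)^2$. It lies within a factor $\kappa$ of $\frac12(a^2+b^2)$, and

$$\psi(a,b)=\frac{(\kappa+1)^2}{4\kappa}(b-qa)^2+\frac{a^2-b^2}2 .$$

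By symmetry, $\psi(a,b)\ge\frac12|a^2-b^2|$. Define a symmetric tridiagonal matrix $J$ by

$$y^\top Jy:=\frac{y_0^2+y_k^2}2+\sum_{i<k}\psi(y_i,y_{i+1})=y_0^2+\frac{(\kappa+1)^2}{4\kappa}\sum_{i<k}(y_{i+1}-qy_i)^2 .\tag{6}$$

Then $\kappa^{-1}I\preceq J\preceq\kappa I$ and $y^\top Jy\ge y_k^2$. A *frame* is a matrix $W=(w_0,\dots,w_k)$ with orthonormal columns in $\mathbb R^d$. It defines the norm

$$|x|_W^2:=x^\top WJW^\top x+|(I-WW^\top)x|^2,$$

which lies between $\kappa^{-1}|x|^2$ and $\kappa|x|^2$.

**Lemma 8.** *Let $U,U'$ be frames that share columns $0,\dots,j$ and whose other columns are all mutually orthogonal. Let $W,W'$ be frames within $\epsilon$ of $U,U'$, respectively, in operator norm. Then*
$$|x|_W\le\sqrt\kappa\,(1+5\epsilon\sqrt\kappa)\,|x|_{W'}\qquad\text{for all }x.$$

*Proof.* *The exact case.* Let $y=U^\top x$, and set

$$P=\tfrac12(y_0^2-y_j^2)+\sum_{i<j}\psi(y_i,y_{i+1}),\qquad A=\tfrac12y_k^2+\sum_{j\le i<k}\psi(y_i,y_{i+1}),\qquad N=\tfrac12y_j^2+\sum_{i>j}y_i^2 .$$

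Then $P\ge0$ by telescoping, and $\kappa^{-1}N\le A\le\kappa N$. Define $A',N'$ in the same way from $U'$. Let $r$ be the distance from $x$ to the span of both frames. Then

$$|x|_U^2=P+A+N'+r^2\le\kappa\,(P+N+A'+r^2)=\kappa\,|x|_{U'}^2 .$$

*Perturbation.* Since $\|WW^\top-UU^\top\|\le2\epsilon$, we have $|x|_W\le|x|_U+3\epsilon\sqrt\kappa\,|x|$. Put

$$x':=U'W'^\top x+(I-U'U'^\top)(I-W'W'^\top)x .$$

Then $|x'|_{U'}\le|x|_{W'}$. Also

$$x'-x=(U'-W')W'^\top x-U'(U'-W')^\top(I-W'W'^\top)x,$$

so $|x'-x|\le2\epsilon|x|$. By the exact case,

$$|x|_W\le|x'|_U+5\epsilon\sqrt\kappa\,|x|\le(\sqrt\kappa+5\epsilon\kappa)\,|x|_{W'}.\qquad∎$$

### C.2 Proof of Theorem 5 and Remark 6

*A tree of directions.* Let $\theta:=\eta/(100k\sqrt\kappa)$, and choose $d\ge3$ with $d\theta^2\ge8k\ln d$. Take the complete $d$-ary tree of depth $k$. Label its root by a unit vector. Label the children of each internal node by a uniformly random orthonormal basis of $\mathbb R^d$, independently for different nodes.

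The labels of two distinct nodes have inner product above $\theta$ in absolute value with probability at most $2e^{-d\theta^2/2}\le2d^{-4k}$. There are at most $2d^{2k}$ pairs, so we can fix a labeling in which this never happens.

*The domain.* Let $\mathcal W$ be the compact set of frames whose columns are each within $2\theta$ of the successive labels on some path from the root to a leaf. Given two paths, collect the labels on their union as the columns of a matrix $E$. Then $\|E^\top E-I\|\le2k\theta$, so $E(E^\top E)^{-1/2}$ has orthonormal columns and is within $2k\theta$ of $E$.

Lemma 8 thus applies to any $W,W'\in\mathcal W$, with $\epsilon=5k\theta\ge2k\theta+2\theta\sqrt{k+1}$. Setting $\|x\|:=\max_{W\in\mathcal W}|x|_W$ and $\beta:=\sqrt\kappa\,(1+\eta/4)$, we obtain

$$\|x\|/\beta\le|x|_W\le\|x\|\qquad(W\in\mathcal W).\tag{7}$$

Let $\mathcal D$ be a polytope between the $\|\cdot\|$-balls of radii $R$ and $(1+\eta/4)R$, for a large $R$.

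*The objectives.* For $W\in\mathcal W$, let $f_W(x):=\frac12|x|_W^2-\langle w_0,x\rangle$. By (6), its minimizer is $x^*=\sum_iq^iw_i$, with $|x^*|_W=1$ and $f_W(0)-f_W(x^*)=\frac12$. In the norm $|\cdot|_W$, (7) gives $\mathrm{diam}\le2(1+\eta/4)R$ and $\delta\ge R/\beta-1$. So for large $R$, every $f_W$ has an interior minimizer and $C_f/\mu_f^{\mathsf{FW}}\le4\kappa(1+\eta)^2$.

*The adversary.* Start at the root, let $w_0$ be its label, and answer the query $x_0=0$ with value $0$ and gradient $-w_0$. When the method produces $x_j$, for $1\le j\le k$, let

$$S_j:=\mathrm{span}(x_1,\dots,x_j,w_0,\dots,w_{j-1}).$$

The labels of the children of the current node form an orthonormal basis. So the projection of one of them onto $S_j$ has squared length at most $2k/d\le\theta^2$. Move to that child, and let $w_j$ be the normalized projection of its label onto $S_j^\perp$. This vector is within $2\theta$ of the label, so the final frame $W$ belongs to $\mathcal W$.

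By construction, $x_j\perp w_i$ for all $i\ge j$. Since $J$ is tridiagonal, the value $f_W(x_j)$ and the gradient

$$\nabla f_W(x_j)=x_j+W(J-I)W^\top x_j-w_0$$

depend only on $w_0,\dots,w_j$. The adversary can therefore answer every query consistently with the final $f_W$. Finally, $x_k\perp w_k$, so

$$f_W(x_k)-f_W(x^*)=\tfrac12|x_k-x^*|_W^2\ge\tfrac12\langle w_k,x_k-x^*\rangle^2=\tfrac12q^{2k}.$$

This proves (a).

*The upper bound.* The body $\mathcal D-\mathcal D$ lies between the balls of radii $2\delta$ and $\mathrm{diam}$ in the norm of the Hessian. The ratio of these radii is at most $\sqrt\kappa$. Using $\mathcal D$ alone, choose an inner product that minimizes the corresponding ratio, which is then also at most $\sqrt\kappa$. In this inner product, the Hessian has condition number at most $\kappa^2$. With $k$ queries we can run $k-1$ conjugate gradient steps, and their classical bound is (b).

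*Remark 6.* We use the notation $s_f,v_f,\gamma^{\mathsf A}$ of [LJJ13, Section 4] and the norm of the Hessian. For $x\in\mathcal D$,

$$\langle\nabla f(x),v_f(x)-s_f(x)\rangle\ge\langle\nabla f(x),x-s_f(x)\rangle\ge\langle\nabla f(x),x^*-s_f(x)\rangle\ge\delta\,\|\nabla f(x)\|_* .$$

So $\gamma^{\mathsf A}(x,y)\le\|y-x\|/\delta$, and therefore $\mu_f^{\mathsf A}\ge\delta^2=\mu_f^{\mathsf{FW}}$. ∎
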